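\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\Coin}{\mathbf{Coin}}
\newcommand{\EstDist}{\mathbf{CoinDist}}
\newcommand{\Test}{\mathbf{SetTest}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\title{Quantum testing of distributions without quantum counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many quantum queries does it take to compare two unknown distributions on $N$ elements? Bravyi, Harrow and Hassidim proved that $O(N^{1/2})$ queries suffice to estimate the $L_1$-distance to constant precision, and that $O(N^{1/3})$ suffice to test Uniformity or Orthogonality. We give short, self-contained proofs of all three bounds. The only quantum ingredient is Grover search, which is used to toss a coin whose odds are exactly the ratio of two unknown probabilities. The first bound then follows from a variance estimate and the Cauchy--Schwarz inequality. The other two follow from one test, analyzed by Jensen's inequality. These proofs need no phase estimation and no division of elements into heavy and light.
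\end{abstract}

\section{Introduction}

\subsection{Problem statement and main results}

Suppose a distribution $p$ on $[N]=\{1,\ldots,N\}$ is known only through a function $O_p:[S]\to[N]$, with $p_i$ equal to the fraction of inputs that are mapped to $i$. Evaluating $O_p$ at a random input gives a sample from $p$. A quantum tester may also evaluate it in superposition. Bravyi, Harrow and Hassidim~\cite{BHH} studied three promise problems in this model. Below, $u$ denotes the uniform distribution on $[N]$.

\begin{problem}[\bf Uniformity]
Given $0<\eps\le2$ and an oracle for $p$, accept if $p=u$ and reject if $\|p-u\|_1\ge\eps$.
\end{problem}

\begin{problem}[\bf Orthogonality]
Given $0<\eps\le2$ and oracles for $p,q$, accept if their supports are disjoint and reject if $\|p-q\|_1\le2-\eps$.
\end{problem}

\begin{problem}[\bf Statistical Difference]
Given $0\le a<b\le2$ and oracles for $p,q$, accept if $\|p-q\|_1\le a$ and reject if $\|p-q\|_1\ge b$.
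\end{problem}

As in~\cite{BHH}, the gaps $\eps$ and $b-a$ are arbitrary positive constants. A tester must be correct with probability at least $2/3$ for all oracles satisfying the promise, and its query bound must hold in the worst case, independently of $S$. We reprove the three main results of that paper.

\begin{theorem}\label{thm:sd}
Statistical Difference has a quantum tester making $O(N^{1/2})$ queries.
\end{theorem}

\begin{theorem}\label{thm:unif}
Uniformity has a quantum tester making $O(N^{1/3})$ queries.
\end{theorem}

\begin{theorem}\label{thm:orth}
Orthogonality has a quantum tester making $O(N^{1/3})$ queries. It accepts orthogonal pairs with certainty.
\end{theorem}

\subsection{Discussion and earlier work}

The proof of Theorem~\ref{thm:sd} in~\cite{BHH} begins with the identity
\begin{equation}\label{eq:identity}
\frac12\|p-q\|_1=\sum_{i:\,r_i>0} r_i|y_i|,\qquad r_i=\frac{p_i+q_i}2,\qquad y_i=\frac{p_i-q_i}{p_i+q_i},
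\end{equation}
and so does ours. There, $p_i$ and $q_i$ are estimated separately by quantum counting~\cite{BHMT}. One must then discard the elements that are too light to estimate, bound the failure probability of each estimate, and propagate the errors through the quotient $y_i$. Montanaro~\cite{Mon} keeps this estimator and improves the dependence on the precision using quantum mean estimation. The closeness testers of~\cite{GL,LWL} distinguish $p=q$ from $\|p-q\|_1\ge b$, and do not cover general thresholds $a<b$.

We estimate neither $p_i$ nor $q_i$. Search both oracles together for a preimage of $i$, and record which oracle it came from. This gives a random sign with mean exactly $y_i$. A light element makes the search slow but never makes it wrong, and the average cost is of order $\sum_i\sqrt{r_i}\le\sqrt N$. The three steps listed above disappear, along with quantum counting itself.

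For Theorems~\ref{thm:unif} and~\ref{thm:orth} we follow~\cite{BHH} and the collision algorithm of~\cite{BHT} in first collecting a set of classical samples. Earlier proofs go on to show that the weight of this set is large with good probability, and then estimate the weight. For Uniformity, the analysis in~\cite{BHH} has three cases according to the mass of the heavy elements. Chakraborty, Fischer, Matsliah and de Wolf~\cite{CFMW} shorten it by truncating the probabilities and applying Hoeffding's inequality. Canonne, Kothari and O'Donnell~\cite{CKO} obtain the sharper bound $O(N^{1/3}/\eps^{4/3})$ by treating heavy and light elements separately. All three testers include a check for repeated samples. Orthogonality has its own argument in~\cite{BHH}, with two exceptional sets and two Chernoff bounds. Here the bias of the coin is a concave function of the weight, so Jensen's inequality bounds it directly. A single inequality, Lemma~\ref{lem:jensen}, serves both problems.

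Several ingredients are borrowed. The search procedure and its analysis are due to Boyer, Brassard, H{\o}yer and Tapp~\cite{BBHT}, building on Grover~\cite{Gro}; we include the proof. Estimating statistical distance from random preimages is an idea from cryptography, where the inverter comes from assuming that one-way functions do not exist; see Naor and Rothblum~\cite{NR} and Berman, Degwekar, Rothblum and Vasudevan~\cite{BDRV}. The estimator of Section~\ref{sec:sd} is of that kind. Comparing two weights by conditioning on their union is standard in the conditional sampling model~\cite{CRS,CFGM}, which has a quantum version with a stronger oracle than ours~\cite{SSJ}. Inequality~\eqref{eq:triangular} is the usual lower bound on triangular discrimination~\cite{Top}. What we add is the use of Grover search as an exact inverter with average cost $O(\sqrt N)$ in this estimator, and the common treatment of Uniformity and Orthogonality.

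Section~\ref{sec:prelim} constructs the coin. Sections~\ref{sec:sd}, \ref{sec:unif} and~\ref{sec:orth} prove the three theorems. Section~\ref{sec:precision}, which the proofs do not use, considers non-constant precision. We do not revisit the lower bounds of~\cite{BHH}.

\section{Preliminaries}\label{sec:prelim}

Write $p_A=\sum_{i\in A}p_i$ for $A\subseteq[N]$. A query to $O_p$ is one use of a unitary mapping $|s\ra|0\ra$ to $|s\ra|O_p(s)\ra$, of its inverse, or of a controlled version of either. The distribution $u$ is generated by the identity function on $[N]$, which costs no queries.

It is enough to give testers with error probability at most $1/6$ and an \emph{expected} number of queries at most $Q$. Indeed, stop such a tester and accept if it is about to exceed $6Q$ queries. By Markov's inequality this adds at most $1/6$ to the error, and it creates no false rejections.

All of our algorithms are classical apart from the following subroutine.

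\begin{lemma}\label{lem:coin}
Let $p,q$ be given by oracles, let $A,B\subseteq[N]$, and suppose $w=p_A+q_B>0$. There is a quantum procedure $\Coin(p,A;q,B)$, not requiring knowledge of $w$, that returns $+1$ with probability $p_A/w$ and $-1$ with probability $q_B/w$. Its expected number of queries is $O(1/\sqrt w)$.
\end{lemma}

\begin{proof}
Let $[S]$ and $[S']$ be the domains of the oracles. In the set $\{1,2,3,4\}\times[S]\times[S']$, mark the points $(1,s,s')$ with $O_p(s)\in A$ and the points $(2,s,s')$ with $O_q(s')\in B$. It suffices to find a uniformly random marked point, and to return $+1$ or $-1$ according as its first coordinate is $1$ or $2$.

We use the search of~\cite{BBHT}. The fraction of marked points is $\sin^2\theta=w/4\le1/2$, where $0<\theta\le\pi/4$. Let $|\mathrm{yes}\ra$ and $|\mathrm{no}\ra$ be the uniform superpositions of the marked and unmarked points. A Grover iteration flips the sign of the marked points, using four queries, and then reflects about the uniform superposition of all points. It rotates the plane of $|\mathrm{yes}\ra$ and $|\mathrm{no}\ra$ by $2\theta$. So $j$ iterations take the uniform superposition to
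\[
\sin((2j+1)\theta)\,|\mathrm{yes}\ra+\cos((2j+1)\theta)\,|\mathrm{no}\ra .
\]
A \emph{trial of length $m$} chooses $j\in\{0,\ldots,m-1\}$ uniformly, prepares this state, measures it, and checks whether the outcome is marked. A successful trial gives a uniformly random marked point, whatever $j$ was. The success probability is
\[
\frac1m\sum_{j=0}^{m-1}\sin^2((2j+1)\theta)=\frac12-\frac{\sin4m\theta}{4m\sin2\theta}.
\]
Since $\sin^22\theta=w(1-w/4)\ge w/2$, this is at least $1/4$ when $m\ge\sqrt{2/w}$.

Run three trials of each length $1,2,4,\ldots$ until one succeeds. Let $m_0$ be the least of these lengths that is at least $\sqrt{2/w}$. The shorter trials cost $O(m_0)$ in total, and length $2^\ell m_0$ is reached with probability at most $(3/4)^{3\ell}$. The expected cost is therefore $O\bigl(m_0\sum_{\ell\ge0}(27/32)^\ell\bigr)=O(1/\sqrt w)$.
\end{proof}

\section{Quantum algorithm for estimating statistical difference}\label{sec:sd}

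Let $r_i$ and $y_i$ be as in Eq.~\eqref{eq:identity}, and put $D=\frac12\|p-q\|_1$. To sample from $r$, choose $p$ or $q$ at random and sample from it. By Lemma~\ref{lem:coin}, a toss of $\Coin(p,\{i\};q,\{i\})$ has mean $y_i$. This leads to the following algorithm.

\begin{center}
\fbox{\parbox{14.5cm}{$\EstDist(p,q,k)$

\smallskip
Perform $k$ independent rounds. In each round:

\quad Draw $i$ from $r$.

\quad Toss $\Coin(p,\{i\};q,\{i\})$ independently $k$ times, and let $Y$ be the average.

Output the average $\tilde D$ of the $k$ values $|Y|$.}}
\end{center}

\begin{lemma}\label{lem:sd}
$\EstDist(p,q,k)$ makes $O(k^2\sqrt N)$ queries in expectation, and $\EE(\tilde D-D)^2\le2/k$.
\end{lemma}

\begin{proof}
Given $i$, the variable $Y$ has mean $y_i$ and variance at most $1/k$. Hence Eq.~\eqref{eq:identity} gives
\[
\bigl|\,\EE|Y|-D\,\bigr|=\bigl|\,\EE(|Y|-|y_i|)\,\bigr|\le\EE|Y-y_i|\le1/\sqrt k .
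\]
Thus $\tilde D$ has squared bias at most $1/k$. It is an average of $k$ independent variables in $[0,1]$, so its variance is also at most $1/k$.

There are $k$ samples and $k^2$ tosses. By Lemma~\ref{lem:coin} and Cauchy--Schwarz, the expected cost of each toss is at most a constant times
\[
\sum_{i:\,r_i>0}r_i\cdot\frac1{\sqrt{r_i}}=\sum_i\sqrt{r_i}\le\sqrt N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sd}]
Take $\delta=(b-a)/4$ and $k=\lceil12/\delta^2\rceil$, and accept if and only if $2\tilde D\le(a+b)/2$. The answer is correct whenever $|\tilde D-D|<\delta$. By Lemma~\ref{lem:sd} and Markov's inequality, this fails with probability at most $2/(k\delta^2)\le1/6$. The expected cost is $O(N^{1/2}/\delta^4)$.
\end{proof}

\section{Quantum algorithm for testing Uniformity}\label{sec:unif}

This section and the next use the same test. For an integer $1\le M\le N$, it compares the $q$-weight of $M$ samples from $p$ with the known weight $u_{[M]}=M/N$.

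\begin{center}
\fbox{\parbox{14.5cm}{$\Test(p,q,M)$

\smallskip
Draw $i_1,\ldots,i_M$ independently from $p$, and let $A$ be the set of values seen.

Return one toss of $\Coin(q,A;u,[M])$.}}
\end{center}

Whatever $A$ is, the coin has $w\ge M/N$. So the test makes $O(M+\sqrt{N/M})$ queries in expectation, and it returns $+1$ with probability
\begin{equation}\label{eq:h}
h=\EE\,\frac{q_A}{q_A+M/N}.
\end{equation}
The only further fact we need about it is the following.

\begin{lemma}\label{lem:jensen}
Let $\eta=(M-1)/N$. For all distributions $p,q$,
\[
h\ge\sum_i\frac{p_iq_i}{q_i+u_i+\eta p_i}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
We run $\Test(p,p,M)$ with $M=\lceil\eps^2N^{1/3}/16\rceil$, so that $M\le N$ and $\eta\le\eps^2/16$.

If $p=u$, then $p_A\le M/N$ always, and $h\le1/2$ by Eq.~\eqref{eq:h}.

Suppose $\|p-u\|_1\ge\eps$. The identity $4p_i^2=(3p_i-u_i)(p_i+u_i)+(p_i-u_i)^2$ and Cauchy--Schwarz give
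\begin{equation}\label{eq:triangular}
T:=\sum_i\frac{p_i^2}{p_i+u_i}=\frac12+\frac14\sum_i\frac{(p_i-u_i)^2}{p_i+u_i}\ge\frac12+\frac{\eps^2}8 .
\end{equation}
Since $T\le1$, Lemma~\ref{lem:jensen} yields $h\ge T/(1+\eta)\ge T-\eta\ge1/2+\eps^2/16$.

Repeat the test $n=\lceil1536/\eps^4\rceil$ times, and reject if the fraction of $+1$'s is at least $1/2+\eps^2/32$. By Chebyshev's inequality the error probability is at most $(32/\eps^2)^2/(4n)\le1/6$. The expected cost is $O(n(M+\sqrt{N/M}))=O(N^{1/3}/\eps^5)$.
\end{proof}

It remains to prove the lemma.

\begin{proof}[Proof of Lemma~\ref{lem:jensen}]
Let $c_t$ be the number of times the value $i_t$ occurs among the $M$ samples, so that $q_A=\sum_{t=1}^M q_{i_t}/c_t$. The function $f(x)=x/(1+x)$ is concave for $x\ge0$, and the pairs $(i_t,c_t)$ are identically distributed. Therefore
\[
h=\EE\,f\Bigl(\frac1M\sum_{t=1}^M\frac{Nq_{i_t}}{c_t}\Bigr)\ge\EE\,f\Bigl(\frac{Nq_{i_1}}{c_1}\Bigr)=\EE\,\frac{q_{i_1}}{q_{i_1}+c_1/N}.
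\]
The last fraction is convex in $c_1$. Given $i_1=i$, the mean of $c_1/N$ is $(1+(M-1)p_i)/N=u_i+\eta p_i$. Applying Jensen's inequality conditionally on $i_1$ finishes the proof.
\end{proof}

\section{Quantum algorithm for testing Orthogonality}\label{sec:orth}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
Run $\Test(p,q,M)$ with $M=\lceil N^{1/3}\rceil$ a total of $\lceil24/\eps^2\rceil$ times, and reject if it ever returns $+1$. The expected cost is $O(N^{1/3}/\eps^2)$.

If the supports are disjoint, then $q_A=0$ always, and we never reject.

Suppose $\|p-q\|_1\le2-\eps$. Then $\sum_i\sqrt{p_iq_i}\ge\sum_i\min(p_i,q_i)=1-\frac12\|p-q\|_1\ge\eps/2$. By Lemma~\ref{lem:jensen} with $\eta\le1$, and then Cauchy--Schwarz,
\[
h\ge\sum_i\frac{p_iq_i}{p_i+q_i+u_i}\ge\frac13\Bigl(\sum_i\sqrt{p_iq_i}\Bigr)^2\ge\frac{\eps^2}{12}.
\]
So we accept with probability at most $e^{-2}<1/6$.
\end{proof}

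\section{Dependence on the precision}\label{sec:precision}

The three theorems are now proved. In terms of the precision, the testers above cost factors $\delta^{-4}$, $\eps^{-5}$ and $\eps^{-2}$ respectively. The corresponding factors in~\cite{BHH} are $\delta^{-8}$, $\exp(O(\eps^{-4}))$ and $\eps^{-1}$. For Uniformity, \cite{CFMW,CKO} have a better dependence on $\eps$ than ours, and we do not match it. For the other two problems, small classical changes improve our bounds.

\subsection{Statistical difference}

We apply the multilevel Monte Carlo method~\cite{Gil}. Draw $i$ from $r$, and let $Z_\ell$ be the absolute value of the average of the first $2^\ell$ tosses of its coin. Then $Z_0=1$ and $\EE(Z_\ell-|y_i|)^2\le2^{-\ell}$, so $\EE(Z_\ell-Z_{\ell-1})^2\le6\cdot2^{-\ell}$.

For each $\ell=1,\ldots,L$, average $L2^{L-\ell}$ independent copies of $Z_\ell-Z_{\ell-1}$, each with a fresh $i$. Output $1$ plus the sum of these $L$ averages. The output has mean $\EE Z_L$, which is within $2^{-L/2}$ of $D$, and variance at most $6\cdot2^{-L}$. It uses $L^22^L$ tosses. Taking $2^L$ to be a large enough constant multiple of $\delta^{-2}$ gives precision $\delta\le1/2$ with $O(\sqrt N\,\delta^{-2}\log^2(1/\delta))$ queries. For comparison, the bound stated in~\cite{Mon} is $\tilde O(\sqrt N\,\delta^{-5/2})$.

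\subsection{Orthogonality}

Let $\gamma=\eps/6$, $k=\lceil N^{1/3}\rceil$ and $G=\{i:q_i\ge\gamma/N\}$. Draw samples from $p$ one at a time, and let $A$ be the set seen so far. Suppose $\|p-q\|_1\le2-\eps$. As long as $q_A<\gamma k/N$, we have
\[
p_{G\setminus A}\ge\sum_i\min(p_i,q_i)-q_{[N]\setminus G}-q_A\ge3\gamma-\gamma-\gamma=\gamma .
\]
Each sample that falls in $G\setminus A$ raises $q_A$ by at least $\gamma/N$. So $q_A$ reaches $\gamma k/N$ after at most $k/\gamma$ samples in expectation, and within $\lceil12k/\gamma\rceil$ samples with probability at least $11/12$.

Draw that many samples, and run the search in Lemma~\ref{lem:coin} for an input $s$ with $O_q(s)\in A$. Allow it a large enough constant times $\sqrt{N/(\gamma k)}$ queries, and reject if and only if it finds one. This tester never rejects an orthogonal pair, errs with probability at most $1/3$, and makes $O(N^{1/3}/\eps)$ queries, matching~\cite{BHH}.

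\end{document}
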